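# The Leading Constant in the Space Needed for Single Pass Approximate Quantiles of Integer Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Manku, Rajagopalan and Lindsay [MRL99] showed how to find an $\epsilon$-approximate $\phi$-quantile in one pass, with failure probability $\delta$, without knowing the input length $N$. They store $O(\epsilon^{-1}\log^2\epsilon^{-1}+\epsilon^{-1}\log^2\log\delta^{-1})$ elements. For integer keys from a known range of size $U$, the best later bound is $O(\epsilon^{-1}(\log U+\log\log\delta^{-1}))$ bits plus a counter, with an unspecified constant. We answer two questions that these bounds leave open.

First, we determine the constant. If the answer may be any key of the right rank, then
$$(1+o(1))\,\frac{H(\phi)}{2\epsilon}\,\log_2(\epsilon U)$$
bits are necessary and sufficient, where $H$ is the binary entropy in nats. This holds for fixed $\phi$ as $\epsilon,\delta\to0$, provided that $\log\log\delta^{-1}=o(\log\epsilon U)$ and that inputs have length up to $N$, where $N\ge5\epsilon^{-5/3}$ and $\log\log N=o(\epsilon^{-1}\log\epsilon U)$.

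Second, we determine the cost of not knowing the length. Under the same conditions, advance knowledge of $N$ replaces $H(\phi)$ by $\min(\phi,1-\phi)$. For the median, the cost is therefore a factor of $2\ln2$.

## 1 Introduction

We study the memory needed to find approximate quantiles of a sequence that is read once and whose length $N$ is not announced. The elements are keys from $\{0,\dots,U-1\}$. A *cut* is an integer $c$ between $0$ and $U$, and $F(c)$ is the number of input elements smaller than $c$. For $\phi\in(0,1)$, a key $x$ is an *$\epsilon$-approximate $\phi$-quantile* if
$$F(x)<(\phi+\epsilon)N\quad\text{and}\quad F(x+1)\ge(\phi-\epsilon)N .$$
For a key that occurs in the input, this is the definition in [MRL99]. Like [GSW24], we also accept keys that do not occur. Section 7 treats the stricter requirement.

Logarithms are binary unless written $\ln$. We assume $0<\epsilon,\delta<1$ and $\epsilon U\ge2$, and write
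$$w=\log(\epsilon U),\qquad \Lambda=\log\log(4/\delta),\qquad \theta=(\epsilon+\Lambda/w)^{1/4}.$$

### 1.1 Motivation for Counting Bits

Database columns usually hold values of a fixed width, such as integers, dates or prices. A finished histogram over such a column needs about $1/(2\epsilon)$ bucket boundaries, and in sorted order they cost about $w$ bits each. It is natural to ask how much more is needed to *build* the histogram online. Bounds that hide a constant factor cannot answer this. Nor can they say what is lost when a query plan cannot supply $N$.

### 1.2 Challenges to Meet

The algorithm must work for every input that is fixed before its coins are tossed. We charge it for every bit carried from one element to the next, including counters. The parameters of the problem are part of the program. Section 4.5 shows that temporary storage fits in the same bounds. We do not try to optimize running time.

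### 1.3 Our Contributions

Let $\Phi\subseteq(0,1)$ be the nonempty set of quantiles that may be requested. Define
$$f_\Phi(\rho)=\sup_{\phi\in\Phi}\min\Big(\frac{\phi}{\rho},\frac{1-\phi}{1-\rho}\Big),\qquad \kappa(\Phi)=\int_0^1f_\Phi(\rho)\,d\rho .$$
For all quantiles, $\kappa=1$. For a single quantile,
$$\kappa(\{\phi\})=H(\phi)=\phi\ln\frac1\phi+(1-\phi)\ln\frac1{1-\phi}.$$

Theorem 1 gives an algorithm that does not know $N$. For each fixed request in $\Phi$, with probability at least $1-\delta$ it answers correctly and uses at most
$$\big(\kappa(\Phi)+O(\theta)\big)\frac{w}{2\epsilon}+O\Big(\frac\Lambda\epsilon+\log\log N\Big)$$
bits. Theorem 3 shows that the leading term is optimal up to a factor $1-\delta$. The bounds meet in what we call the *sharp regime*: $\Phi$ is fixed, inputs have length up to $N$, and
$$\epsilon,\delta\to0,\qquad \Lambda=o(w),\qquad N\ge5\epsilon^{-5/3},\qquad \log\log N=o(w/\epsilon).$$
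For example, this regime contains $U=\epsilon^{-2}$ and $\delta=\epsilon$ with $N$ as large as $2^{2^{1/\epsilon}}$. Within it, a summary built in one pass is asymptotically no larger than a finished histogram.

We also give a deterministic version (Theorem 2) and the optimal constant when $N$ is known (Theorem 4). If the answer must be an input element, $(4+o(1))w/\epsilon$ bits suffice in the sharp regime (Theorem 5). We do not claim that this last constant is optimal.

All of our algorithms use the binary representation of the keys. We claim no improvement for keys that can only be compared.

### 1.4 Related Work and Connections

Our main structure is a q-digest [SBAS04]. Several devices come from Gupta, Singhal and Wu [GSW24]: using a forest, filling nodes from the top, omitting the counters of full nodes, and tracking and rounding the weight at the fringe with an inner sketch. We use their algorithm as that inner sketch.

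Letting the tolerance grow with the distance from the requested rank is due to Cormode, Korn, Muthukrishnan and Srivastava [CKMS05]. The same authors gave q-digests with rank-dependent capacities [CKMS06]. Our sampler combines the decreasing rate of [MRL99], the random halving of [ACH+13] and the shrinking buffers of [KLL16]. Like a Morris counter [Mor78], it never counts the input exactly.

The new steps are a pruning rule that brings the cost down to $1+o(1)$ bits per node, a capacity policy that loses only a factor $1+o(1)$ as the input grows, and the matching lower bound. The lower bound refines the usual encoding argument (see [GSW24, Section 7]) and the padding reduction for the median (see [CV20]).

Recent work on relative error [DV26] and on deletions [BKM+26] addresses different guarantees.

## 2 Antecedents

### 2.1 Comparison Based Algorithms

Greenwald and Khanna [GK01] store $O(\epsilon^{-1}\log\epsilon N)$ elements deterministically, which is optimal for deterministic comparison based algorithms [CV20]. The randomized bound of [MRL99] was improved in [ACH+13] and [FO17]. Karnin, Lang and Liberty [KLL16] then reduced it to $O(\epsilon^{-1}\log\log\delta^{-1})$ elements.

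### 2.2 Algorithms for Integer Keys

The q-digest uses $O(\epsilon^{-1}\log U)$ words. Gupta, Singhal and Wu reduced this to $O(\epsilon^{-1})$ words. We use their result in the following form.

**Lemma 1** ([GSW24, Theorem 1.2]) *There is a deterministic algorithm that reads up to $s$ keys from an ordered range of size $u$ and, at any time, estimates the number of keys up to any given value within $\eta s$. It uses $O(\eta^{-1}(\log(2+\eta s)+\log(2+\eta u)))$ bits.* □

Wang [Wan24] proved that this order is optimal for deterministic algorithms. Gupta, Singhal and Wu also note that their sketch can be placed inside that of [KLL16]. This gives $O(\epsilon^{-1}(\log U+\log\log\delta^{-1})+\log N)$ bits for unknown $N$, the best earlier randomized bound that we know. These results leave the following problems open.

**Problem 1** *Find, up to a factor $1+o(1)$, the number of bits needed to compute an $\epsilon$-approximate $\phi$-quantile in one pass when $N$ is unknown.*

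**Problem 2** *Do the same when $N$ is known, and compare the two answers.*

## 3 The Algorithm

The algorithm has two stages, as in [MRL99]. A *sampler* turns the input into a weighted sequence, and a deterministic *tree* summarizes that sequence.

The constant arises as follows. A cut passes through about $w$ nodes of the tree. If each holds weight $2\epsilon N/w$, then counting half of their weight gives error $\epsilon N$, and $w/(2\epsilon)$ full nodes hold all the weight. A full node with exactly one stored child can be described by one bit. We arrange that almost all stored nodes are of this kind. Nodes far from the requested ranks may hold more weight, which accounts for the factor $\kappa(\Phi)$.

The parameters are an accuracy $\alpha$, an integer height $h$, and a number $\gamma$ whose reciprocal is a power of two. They satisfy
$$\boxed{\gamma\le\tfrac1{16},\qquad \alpha\le\gamma^4,\qquad h\ge\gamma^{-4},\qquad 2^h\ge\alpha U}\tag{1}$$
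Let $k$ and $\bar h$ be the least powers of two that are at least $1/\alpha$ and $h$, respectively.

The last parameter is a *profile* $\tau:[0,\infty)^2\to[0,\infty]$. It is nondecreasing in both arguments and satisfies $\tau(l,r)\ge l+r$. A cut with weight $l$ below it and $r$ above it will be allowed an error of about $\alpha\tau(l,r)$. Put
$$I(\tau)=\sup_{t>0}\int_0^t\frac{dl}{\tau(l,t-l)}\le1 .$$

### 3.1 A Tree Representation

Extend the range of keys, and of cuts, to $k2^h\ge U$. Arrange the keys as the leaves of $k$ complete binary trees of height $h$. A cut $c$ *splits* a node that contains both a key below $c$ and a key at least $c$. A cut splits at most $h$ nodes, all of them internal.

Let $n$ be the total weight fed to the tree so far. Let $L(c)$ be the part of it below $c$, and let $R(c)=n-L(c)$.

A *cover* $\mu$ assigns nonnegative weights to nodes. Let $\mu^-(c)$ be the weight of the nodes with all keys below $c$, and $\mu^+(c)$ the weight of those with some key below $c$. The cover has *slack* $s$ if
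$$\mu^-(c)-s\le L(c)\le\mu^+(c)+s\quad\text{for all }c.$$
Slacks add when we add covers of disjoint parts of the sequence. Moving weight from a node to an ancestor preserves the slack. Our estimate of $L(c)$ is
$$\hat L(c)=\tfrac12\big(\mu^-(c)+\mu^+(c)\big),$$
which is nondecreasing in $c$.

A *skeleton* $T$ is a set of internal nodes that is closed under taking ancestors. Its *cells* are the nodes outside $T$ that are roots or have their parent in $T$. The $k+|T|$ cells partition the keys, and we number them from left to right. A *tip* is a node of $T$ with no child in $T$.

### 3.2 Rounds

The sampler delivers its output in *grades*, governed by a power of two $P$. Grade $0$ consists of $2P$ elements of weight $1$. Grade $j\ge1$ consists of $P$ elements of weight $2^j$. The choice $P=\infty$ means that there is no sampling.

Let $m$ be the power of two with $m\le n<2m$, and put
$$W=\frac m{k\bar h},\qquad A=\frac W{\gamma^2},\qquad Q=\frac{kA}\gamma,\qquad \sigma=\min\big(W,\max(1,m/P)\big).$$
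These are powers of two, possibly fractional. From (1),
$$W\le\frac{\alpha m}h<4W,\qquad A\le\gamma\alpha Q,\qquad Q\text{ divides }\gamma m .\tag{2}$$

The first element is placed on its leaf. Every later element is fed to the tree in pieces of weight $\sigma$. The tree works in *rounds*, each using the values of $W,A,Q,\sigma$ at its start. A round has three steps.

1. If $n$ is a multiple of $\gamma m$, take a snapshot (Section 3.5). This may raise the *capacities* $\mathrm{cap}(v)$ of the internal nodes.
2. Invoke COLLAPSE, which rebuilds the cover and its skeleton.
3. Invoke NEW, which consumes the next $Q$ units of weight.

The current cover is the output of the last COLLAPSE plus the cover built so far by NEW.

### 3.3 NEW Operation

The skeleton is fixed during NEW, and all cells start out *closed*. We run a fresh copy $G$ of the algorithm of Lemma 1 on cell numbers, with $\eta=A/(16Q)$. Let $p_i$ be the weight given to $G$ that lies in the first $i$ cells. After rounding to a multiple of $\sigma$, the estimate $\hat p_i$ from $G$ is within $A/8$ of $p_i$. Set $p_0=\hat p_0=0$.

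Suppose a piece with key $x$ falls in cell $i$.

* If the cell is closed, give the number $i$ to $G$. If now $\hat p_i-\hat p_{i-1}\ge A/2$, declare the cell *open*.
* If the cell is open, follow the path from the cell down to $x$. Add the piece to the first internal node whose *load* is less than $W$, or to the leaf $x$ if there is none. All loads start at zero.

Let $\tilde p_i=\max(\hat p_0,\dots,\hat p_i)$. The cover built by NEW consists of the loads, together with weight $\tilde p_i-\tilde p_{i-1}$ on the leftmost leaf of each cell $i$.

### 3.4 COLLAPSE Operation

Let $M(v)$ be the weight of the subtree of $v$ in the current cover $\mu$, before the operation. COLLAPSE sweeps the trees from left to right while keeping a *debt* $d$, initially zero. It visits a node $v$ as follows.

* If $v$ is internal and $M(v)-d\ge A$, put $v$ in the new skeleton. Add $\mathrm{cap}(v)-\mu(v)$ to $d$. Then visit the left child and the right child.
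* Otherwise $v$ is a new cell. Its *leftover* is $\max(0,M(v)-d)$. Replace $d$ by $\max(0,d-M(v))$.

Let $Y_i$ be the total leftover of the first $i$ new cells, with $Y_0=0$. The new cover gives weight $\mathrm{cap}(v)$ to each node $v$ of the new skeleton. It gives weight $A(\lfloor Y_i/A\rfloor-\lfloor Y_{i-1}/A\rfloor)$ to the leftmost leaf of cell $i$.

### 3.5 Capacity Policy

A snapshot taken when $n=t$ divides the cuts into *zones*. Zone $i$ consists of the cuts with $\lfloor\hat L(c)/(\gamma t)\rfloor=i$, so it is an interval. For $2\le i\le\gamma^{-1}-3$, put
$$l_i=(i-1)\gamma t,\qquad r_i=t-(i+2)\gamma t,\qquad \tau_i=\min\big(t/\gamma,\ \max(t,\tau(l_i,r_i))\big).$$
For every other $i$, put $\tau_i=t$. The snapshot gives each cut of zone $i$ the *allowance* $2\alpha\tau_i/h$, rounded down to a multiple of $\gamma W$.

Let $z(c)$ be the largest allowance that any snapshot has given to $c$. Then $\mathrm{cap}(v)$ is the minimum of $z(c)$ over the cuts $c$ that split $v$. Capacities never decrease.

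By (2), a snapshot is taken whenever $m$ changes. Its allowances are at least $2W$. Every allowance given so far is less than $4\alpha m/(\gamma h)<16W/\gamma\le A$. Hence, in every round,
$$W\le\mathrm{cap}(v)\le A .\tag{3}$$

### 3.6 Non-uniform Sampling

Let $b=\gamma k$, and let $P$ be the least power of two satisfying
$$\boxed{P\ge28\,k\,\gamma^{-3}\ln(6/\delta)}\tag{4}$$
In grade $0$ the input goes directly to the tree. In grade $j\ge1$ we use $q=\min(j,\log b)$ buffers. Buffer $i$ has room for $b_i=b\,2^{-\lfloor i/2\rfloor}$ elements, each of weight $2^{j-i}$.

Each input element is independently kept with probability $2^{q-j}$ and placed in buffer $q$. When buffer $i$ fills, it is sorted, and a fair coin selects the odd or the even positions. The selected elements pass one at a time, with doubled weight, to buffer $i-1$, or to the tree if $i=1$. The others are discarded.

The grade ends when $2^qP$ elements have been kept. Buffer $i$ has then received $2^iP$ elements, a multiple of $b_i$. So all buffers are empty, and the tree has received exactly $P$ elements, as required.

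### 3.7 OUTPUT Operation

Let $n'$ and $L'(c)$ be $n$ and $L(c)$ with the buffered weight included. The algorithm can compute $n'$ and
$$E(c)=\hat L(c)+\big(L'(c)-L(c)\big).$$
Given $\phi$, OUTPUT returns the largest key $x<U$ with $E(x)<\phi n'$. Such a key exists because $E(0)=0$. OUTPUT does not change the state.

## 4 Analysis of the Algorithm

We bound the error of the sampler in Section 4.1, and the error and size of the tree in Section 4.2. Section 4.3 combines the errors, and Section 4.4 counts the bits.

### 4.1 The Sampling Constraint

**Lemma 2** (Freedman's inequality [Fre75]) *Let $D$ be a finite sum of martingale differences, each at most $B$ in absolute value. Suppose that their conditional variances always sum to at most $V$. Then $\Pr[|D|\ge y]\le2\exp(-y^2/(2V+2By/3))$.* □

**Lemma 3** *Fix an input of length $N$ and three cuts, one of which is $U$. With probability at least $1-\delta$, we have $|L'(c)-F(c)|\le\gamma\alpha N$ at all three cuts. In particular, $|n'-N|\le\gamma\alpha N$.*

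**Proof:** If $N\le2P$, there is no sampling. Otherwise let $J$ be least with $2^JP\ge N$, so that $2^J<2N/P$. Freeze the process if grade $J$ is completed. For a cut $c$, let $D$ be the weight below $c$ that the sampler holds or has delivered, minus the number of elements below $c$ that it has read.

A decision to keep or drop an element changes $D$ by an amount of mean zero. Its absolute value and its variance are both at most $2^J/b$. These steps contribute at most $2N^2/(Pb)$ to $V$.

Halving buffer $i$ in grade $j$ changes $D$ either by zero or by $\pm2^{j-i}$ with a fair sign. It happens at most $2^iP/b_i$ times. These steps contribute at most
$$\sum_{j\le J}\frac{4^jP}b\sum_{i\ge1}2^{-\lceil i/2\rceil}\le\frac83\cdot\frac{4^JP}b\le\frac{11N^2}{Pb}.$$

Apply Lemma 2 with $V=13N^2/(Pb)$, $B=2N/P$ and $y=\gamma N/k\le\gamma\alpha N$. Since $By\le2N^2/(Pb)$, we obtain from (4)
$$\Pr[|D|\ge y]\le2\exp\big(-\gamma^3P/(28k)\big)\le\delta/3 .$$
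Take a union bound over the three cuts. If the process was frozen, then at the cut $U$ we have $D\ge2^{J+1}P-N\ge N>y$. So on the good event it was not frozen, and $D=L'(c)-F(c)$. □

The buffers matter only when $j\ge1$, and then $n\ge2^jP$. Their total weight therefore satisfies
$$n'-n\le b\,2^j\le\gamma^2n .\tag{5}$$

### 4.2 The Tree Constraints

**Lemma 4** *At every moment, the cover built by NEW has slack at most $2A$ for the pieces it has consumed. It puts weight at most $W$ on each internal node, and none on the skeleton. At most $4Q/A$ cells are open.*

**Proof:** The weight given to $G$ from a cell is estimated within $A/4$. While the cell remains closed, this weight is less than $3A/4$. When it opens, the weight is between $A/4$ and $3A/4+\sigma\le A$. This bounds the number of open cells.

Each loaded piece sits on a node that contains its key, so the loads have slack zero. For the other pieces, fix a cut $c$, and let $i$ be the number of cells whose first key is below $c$. The true weight below $c$ lies in $[p_i-A,p_i]$. The cover reports $\tilde p_i$, which is within $A/8$ of $p_i$ because the $p_i$ are nondecreasing. The remaining claims hold by construction. □

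**Lemma 5** *Suppose that $\mu(v)\le\mathrm{cap}(v)$ for all internal $v$. Then COLLAPSE increases the slack by at most $A$, and the number of tips of the new skeleton is at most the total weight of $\mu$ divided by $A$.*

**Proof:** We claim that a visit to $v$ that starts with debt $d$ ends with debt $\max(0,d-M(v))$. For a cell, this is the rule. For a skeleton node, induction on the children gives the final debt $\max(0,d+\mathrm{cap}(v)-M(v))$. Since $M(v)-d\ge A\ge\mathrm{cap}(v)$, both expressions are zero.

Thus the debt is zero whenever the visit to a skeleton node ends. It follows that the debt on reaching a cell was incurred entirely by ancestors of that cell. View each reduction of the debt as a transfer of weight from the cell's subtree to those ancestors. These transfers preserve the slack. They fill every skeleton node to capacity and leave each cell with its leftover.

After the transfers, the subtree of a tip $v$ holds $M(v)-d\ge A$. These subtrees are disjoint, which bounds the number of tips.

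It remains to consider the rounding. Fix $c$, and let $i$ be the number of cells whose first key is below $c$. If $c$ splits cell $i$, then that cell is internal and its leftover is less than $A$. So before rounding, the leftovers contribute an amount in $[Y_i-A,Y_i]$ to each of $\mu^-(c)$ and $\mu^+(c)$. After rounding they contribute $A\lfloor Y_i/A\rfloor$, which lies in the same interval. □

**Lemma 6** *At all times and for all cuts $c$,*
$$|\hat L(c)-L(c)|\le\alpha\min\big(\tau(L(c),R(c)),\,n/\gamma\big)+4\gamma\alpha n\le\gamma^2n .$$

**Proof:** COLLAPSE leaves each internal node empty or exactly full. NEW adds at most $W$, and only to empty internal nodes. By (3), no internal node ever exceeds its capacity, so Lemma 5 always applies.

Each round adds at most $3A\le3\gamma\alpha Q$ to the slack. The values of $Q$ in the rounds begun so far sum to at most $(1+\gamma)n$. The slack is therefore at most $4\gamma\alpha n$. A cut $c$ splits at most $h$ nodes, each of weight at most $z(c)$. Hence
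$$|\hat L(c)-L(c)|\le\tfrac12h\,z(c)+4\gamma\alpha n .$$
Always $z(c)\le2\alpha n/(\gamma h)$. Together with $\alpha\le\gamma^4$, this already bounds the error by $\gamma^2n$.

Now consider a snapshot taken at weight $t$, and a cut $c$ in a zone $i$ with $2\le i\le\gamma^{-1}-3$. The bound just proved gives $L(c)\ge l_i$ and $R(c)\ge r_i$ at that time. Both quantities only grow. Also, $\tau(L(c),R(c))\ge n\ge t$ from then on. So in every zone, $\tau_i\le\tau(L(c),R(c))$ from then on. Thus $z(c)\le2\alpha\,\tau(L(c),R(c))/h$. □

By Lemma 6, only the zones $0,\dots,\gamma^{-1}$ can be nonempty, and the cover has total weight at most $3m$. With (3) and Lemma 5, this gives
$$|T|\le3k\bar h,\qquad \text{number of tips}\le3\gamma^2k\bar h .\tag{6}$$
The next lemma sharpens the first bound.

**Lemma 7** *Every skeleton produced by COLLAPSE satisfies $|T|\le(I(\tau)+O(\gamma))\,h/(2\alpha)$.*

**Proof:** Let the last snapshot have been taken at weight $t$, so that $t\le n\le(1+\gamma)t$. We use its zones. Call a node *inside* a zone if the cuts at both of its ends belong to that zone. Any other internal node contains one of at most $1/\gamma$ keys that separate zones. There are at most $h/\gamma$ such nodes.

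Let $c$ and $c'$ be the first and last cuts of zone $i$. Let $\Delta_i$ be the weight that has arrived in $[c,c')$ since the snapshot, so that $\sum_i\Delta_i\le\gamma t$. The nodes inside the zone have total weight at most $\hat L(c')-\hat L(c)$. At the snapshot, this difference was less than $\gamma t$. Applying Lemma 6 both then and now bounds its present value by
$$\gamma t+2\gamma^2t+\Delta_i+2\gamma^2n\le(1+5\gamma)\gamma t+\Delta_i .$$
Each skeleton node inside the zone has weight at least $(1-\gamma)2\alpha\tau_i/h$. Since $\tau_i\ge t$,
$$|T|\le\frac h\gamma+\frac h{2\alpha(1-\gamma)}\Big[(1+5\gamma)\sum_i\frac{\gamma t}{\tau_i}+\gamma\Big].$$

To bound the sum, put $t'=(1-4\gamma)t$. Let $2\le i\le\gamma^{-1}-3$. For $l\in[l_i-\gamma t,l_i]$ we have $0\le t'-l\le r_i$, and so $\tau(l,t'-l)\le\tau(l_i,r_i)$. Therefore
$$\frac{\gamma t}{\tau_i}\le\gamma^2+\int_{l_i-\gamma t}^{l_i}\frac{dl}{\tau(l,t'-l)} .$$
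These intervals tile $[0,t']$. The five remaining zones contribute $\gamma$ each. The sum is thus at most $I(\tau)+6\gamma$. Finally, $h/\gamma\le\gamma^3h/\alpha$. □

### 4.3 Putting It All Together

The profile must be small near the requested rank. We require
$$\boxed{\tau(l,n-l)\le(1+\gamma^2)N\quad\text{whenever}\quad n\le(1+\gamma^2)N,\ \ 0\le l\le n,\ \ |l-\phi n|\le2\gamma^2n}\tag{7}$$

**Lemma 8** *Suppose that (7) holds and $(1+8\gamma)\alpha\le\epsilon$. Then OUTPUT returns an $\epsilon$-approximate $\phi$-quantile with probability at least $1-\delta$. If $P=\infty$, it always does.*

**Proof:** Let $c_+$ be the least cut with $F(c_+)\ge(\phi+\epsilon)N$. Let $c_-$ be the greatest cut with $F(c_-)<(\phi-\epsilon)N$. Ignore either one if it does not exist. Assume the event of Lemma 3 for $c_+$, $c_-$ and $U$; it is certain if $P=\infty$. On this event, $n\le n'\le(1+\gamma^2)N$.

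First we show that a key $x$ is a correct answer if
$$L'(x)<\phi n'+(\epsilon-2\gamma\alpha)N\quad\text{and}\quad L'(x+1)>\phi n'-(\epsilon-2\gamma\alpha)N .\tag{8}$$
If $F(x)\ge(\phi+\epsilon)N$, then $x\ge c_+$. This gives $L'(x)\ge(\phi+\epsilon-\gamma\alpha)N\ge\phi n'+(\epsilon-2\gamma\alpha)N$, contrary to (8). If $F(x+1)<(\phi-\epsilon)N$, then $x+1\le c_-$, and the second inequality fails in the same way.

Next, let $c$ be any cut for which $\phi n'$ lies between $E(c)$ and $L'(c)$. Then
$$|L'(c)-\phi n'|\le|E(c)-L'(c)|=|\hat L(c)-L(c)|\le\gamma^2n .$$
By (5), $|L(c)-\phi n|\le2\gamma^2n$. So (7) applies, and Lemma 6 improves the bound to
$$|L'(c)-\phi n'|\le(1+4\gamma)(1+\gamma^2)\alpha N\le(1+5\gamma)\alpha N<(\epsilon-2\gamma\alpha)N .$$

Let $x$ be the output. Since $E(x)<\phi n'$, either $L'(x)\le\phi n'$ or the last bound applies at $c=x$. This proves the first half of (8). If $x+1=U$, then $L'(x+1)=n'$. Otherwise $E(x+1)\ge\phi n'$, and the same reasoning at $c=x+1$ proves the second half. □

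For unknown $N$, let $\Psi$ be the set of points of $(0,1)$ at distance at most $2\gamma^2$ from some member of $\Phi$. We use the profile
$$\tau(l,r)=\inf_{\psi\in\Psi}\max\Big(\frac l\psi,\frac r{1-\psi}\Big).\tag{9}$$
It is nondecreasing and at least $l+r$. It equals $l+r$ when $l/(l+r)$ lies in the closure of $\Psi$. Hence (7) holds for every $N$ and every $\phi\in\Phi$.

The profile is homogeneous, so $I(\tau)=\kappa(\Psi)$. On $[\gamma,1-\gamma]$ we have $f_\Psi\le f_\Phi+2\gamma$, and everywhere $f_\Psi\le1$. Therefore
$$I(\tau)\le\kappa(\Phi)+4\gamma .\tag{10}$$

### 4.4 Space Complexity

Let $\lambda=\Lambda$ when $P$ is given by (4), and let $\lambda=\log(2+\alpha N)$ when $P=\infty$. Since $W/\sigma=\max(1,\min(m,P)/(k\bar h))$, in both cases $\log(2W/\sigma)=O(\lambda)$.

**Lemma 9** *On the event of Lemma 3, and always if $P=\infty$, the state never takes more than*
$$\big(I(\tau)+O(\gamma)\big)\frac h{2\alpha}+O\big(\gamma^{-3}k\lambda+\log\log N\big)\ \text{bits}.$$

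**Proof:** With self-delimiting codes, a list of $r$ nonnegative integers with sum at most $s$ takes $O(r\log(2+s/r))$ bits. We store sorted lists by their gaps. Terms of size $O(\gamma kh)$ are absorbed in the first term of the bound.

*The skeleton.* We record which roots belong to $T$. We also record the preorder positions and types of the tips and of the nodes with two children in $T$. There are no more of the latter than there are tips. By (6), all this takes $O(k+\gamma^2kh\log\gamma^{-1})=O(\gamma kh)$ bits.

Every other node of $T$ has exactly one child in $T$, and one bit says which. We call these bits, in preorder, the *direction string*. Lemma 7 bounds its length by the first term. The weights of skeleton nodes need not be stored, because the snapshots determine them.

*The rounded leftovers.* These form at most $3\gamma^2k\bar h$ units of weight $A$, spread over at most $4k\bar h$ cells. They take $O(\gamma kh)$ bits.

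*The snapshots.* A snapshot taken at weight $t$ is dominated by any snapshot taken at weight at least $2t/\gamma$, and can then be dropped. So we keep $O(\gamma^{-1}\log\gamma^{-1})$ snapshots. Each has $O(1/\gamma)$ boundaries and allowances. The total is $O(\gamma^{-3}(h+\log k))$ bits, which is $O(\gamma kh)$ by (1).

*The state of NEW.* The sketch $G$ has accuracy $\gamma/(16k)$ and range at most $4k\bar h$, and it reads at most $Q/\sigma$ pieces. By Lemma 1 it takes $O(\gamma^{-1}k(\log h+\lambda))$ bits. The list of open cells fits in the same bound. Since $h\ge\gamma^{-4}$, we have $\log h=O(\gamma^2h)$, so this is $O(\gamma kh+\gamma^{-1}k\lambda)$.

We list the loads in preorder, starting at the open cells and descending only below internal nodes of load $W$. The list has at most $4Q/A+2Q/W=O(\gamma^{-3}k)$ entries. In units of $\sigma$, they sum to at most $Q/\sigma$. It takes $O(\gamma^{-3}k\lambda)$ bits.

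*The buffers.* In sorted order, buffer $i$ takes $O(b_i(h+\log\gamma^{-1}+i))$ bits. The sum over $i$ is $O(\gamma kh)$.

*The counters.* The positions within the current grade and between $m$ and $2m$ take $O(\log(kh)+\lambda)$ bits. Since $n\le2N$, the exponents $j$ and $\log m$ take $O(\log\log N)$ bits. □

**Theorem 1** *For every nonempty $\Phi\subseteq(0,1)$ there is a single pass algorithm, not given $N$, with the following property. For every input and every fixed $\phi\in\Phi$, with probability at least $1-\delta$ it returns an $\epsilon$-approximate $\phi$-quantile and never uses more than*
$$\big(\kappa(\Phi)+O(\theta)\big)\frac w{2\epsilon}+O\Big(\frac\Lambda\epsilon+\log\log N\Big)$$
*bits. The implied constants are absolute.*

**Proof:** Use the profile (9). If $\theta\le1/32$, let $\gamma$ be the power of two in $[\theta,2\theta)$, and set $\alpha=\epsilon/(1+8\gamma)$ and $h=\lceil w\rceil$. Then (1) holds, and $\gamma^{-3}\Lambda\le\gamma w$. The claim follows from Lemmas 8 and 9 and from (10).

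If $\theta>1/32$, set $\gamma=1/16$, $\alpha=\gamma^4\epsilon$ and $h=\lceil w\rceil+\gamma^{-4}$. The same lemmas give $O((w+\Lambda)/\epsilon+\log\log N)$ bits, which is within the stated bound. □

Taking $P=\infty$, $\alpha=\epsilon/(1+8\gamma)$ and $h=\lceil w\rceil$ in the same lemmas gives a deterministic version.

**Theorem 2** *Let $\gamma$ be a power of two with $\max(\epsilon,1/w)^{1/4}\le\gamma\le1/16$. There is a deterministic algorithm, not given $N$, that answers every $\phi\in\Phi$ correctly after every element and uses at most*
$$\big(\kappa(\Phi)+O(\gamma)\big)\frac w{2\epsilon}+O\big(\gamma^{-3}\epsilon^{-1}\log(2+\epsilon N)\big)\ \text{bits}.\qquad□$$

### 4.5 Updating in Place

Keeping a second copy of the state during an update would double the leading term. This is not necessary. Everything except the direction string is small enough to copy, and only COLLAPSE changes that string.

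The sweep reads the old string and writes the new one in preorder. To find $M(v)$, it looks ahead only within the subtree of $v$. The formula for the debt in Lemma 5 tells it, on reaching $v$, which children will join the skeleton. Apart from its queries to $G$, it needs $O(h)$ bits of stack and a constant number of node names and weights. All weights are multiples of $\gamma^2\sigma/4$, so each takes $O(\log(kh)+\lambda)$ bits.

We discard old bits as the sweep passes them. The two strings together then hold at most $|T\cup T'|$ bits, where $T$ and $T'$ are the old and new skeletons. In the first round $T$ is empty and Lemma 7 suffices.

In later rounds, each node of $T'\setminus T$ lies in an internal cell $C$ of $T$. Such a cell had leftover less than $A$, so it received at most $A$ from the previous COLLAPSE. Suppose it then received $y_C$ from NEW. If it meets $T'$, it contains a tip of $T'$, which accounts for weight $A$. Each of its other nodes in $T'$ accounts for a further $W$. So it contains at most $1+y_C/W$ nodes of $T'$. Since $\sum_Cy_C\le2Q$, the bound (6) gives $|T'\setminus T|=O(\gamma kh)$. Thus Lemma 9 also covers temporary storage.

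## 5 A Matching Lower Bound

A key whose rank is now $\rho n$ can become the $\phi$-quantile once the input has grown to length $n/f_{\{\phi\}}(\rho)$. The algorithm must be ready for each such continuation. In this section we let it know its position in the input for free.

**Lemma 10** *Suppose that the first $n$ elements are sorted and contain a run of $2\lceil\epsilon N\rceil+2$ copies of a key $y$. Let $a$ be the number of elements up to the middle of the run. If $a\le\phi N$ and $n-a\le(1-\phi)N$, then the input has a continuation to length $N$ for which $y$ is the only $\epsilon$-approximate $\phi$-quantile. The continuation depends only on $a$, $n$, $\phi$ and $N$.*

**Proof:** Append $\lfloor\phi N\rfloor-a$ copies of $0$, and fill the remaining positions with $U-1$. The hypotheses make both counts nonnegative. Now $F(y)\le\lfloor\phi N\rfloor-\lceil\epsilon N\rceil-1$, which excludes every smaller key. Also $F(y+1)\ge\lfloor\phi N\rfloor+\lceil\epsilon N\rceil+1$, which excludes every larger key. □

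**Theorem 3** *Let $1/\beta\ge3$ be an integer with $\epsilon\le\beta^3$. Suppose that, for every input of length at most $5/(\epsilon\beta^2)$ and every $\phi\in\Phi$, an algorithm that is not given $N$ answers correctly within $S$ bits of memory with probability at least $1-\delta$. Then*
$$S\ge(1-\delta)\big(\kappa(\Phi)-8\beta\big)\frac w{2\epsilon}-\frac1\epsilon .$$

**Proof:** Divide $[\beta,1-\beta]$ into *bands* of width $\beta^2$. For a band $B$, put $y_B=\sup_Bf_\Phi-2\beta$. Each function $f_{\{\phi\}}$ is $(1/\beta)$-Lipschitz on $[\beta,1-\beta]$. So some $\phi_B\in\Phi$ has $f_{\{\phi_B\}}\ge y_B$ throughout $B$. Discard the bands with $y_B<\beta$. The remaining bands satisfy
$$\sum_B\beta^2y_B\ge\kappa(\Phi)-5\beta .$$

Let $n$ be the least multiple of $\beta^{-2}$ with $\epsilon n\ge3/\beta$. Put $N_B=\lceil n/y_B\rceil$, so that $n\le N_B\le5/(\epsilon\beta^2)$. Band $B$ corresponds to $\beta^2n$ consecutive positions among the first $n$. Pack into them as many runs as possible of length
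$$2\lceil\epsilon N_B\rceil+2\le2\epsilon n(1+\beta)/y_B .$$
The total number $K$ of runs is at most $1/(2\epsilon)$, and
$$K\ge\frac{\kappa(\Phi)-5\beta}{2\epsilon(1+\beta)}-\frac1{\beta^2}\ge\frac{\kappa(\Phi)-8\beta}{2\epsilon}.$$
If $K=0$, there is nothing to prove.

Take $K$ consecutive disjoint ranges of $u=\lfloor U/K\rfloor\ge\epsilon U$ keys each. Choose $x_i$ uniformly and independently from the $i$th range, and fill the $i$th run with it. Each unused position repeats the preceding key, or holds $0$ if there is none.

Let $\Sigma$ be the state after these $n$ elements, with one special value if the algorithm has exceeded $S$ bits. It takes at most $2^{S+1}$ values.

Suppose that run $i$ lies in band $B$ and has its middle at $a=\rho n$. Since $f_{\{\phi_B\}}(\rho)\ge y_B$, we have $a\le\phi_BN_B$ and $n-a\le(1-\phi_B)N_B$. By Lemma 10, a fixed continuation and request recover $x_i$ from $\Sigma$ with probability at least $1-\delta$.

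By Fano's inequality [CT91], the mutual information between $\Sigma$ and $x_i$ is at least $(1-\delta)\log u-1$. The $x_i$ are independent, so these informations sum to at most the entropy of $\Sigma$. Hence $S+1\ge K((1-\delta)w-1)$, and the theorem follows. □

Now take $1/\beta=\lfloor\epsilon^{-1/3}\rfloor$ and combine Theorems 1 and 3. This solves Problem 1.

**Corollary 1** *In the sharp regime, the optimal memory for unknown $N$ is $(1+o(1))\,\kappa(\Phi)\,w/(2\epsilon)$ bits.* □

## 6 Comparison with Known N

**Theorem 4** *Suppose that $N$ is given and $\Phi=\{\phi\}$. Then Theorem 1 holds with $\min(\phi,1-\phi)$ in place of $\kappa(\Phi)$. The bound of Theorem 3 holds with the same substitution for every $N\ge2/(\epsilon\beta)$. In the sharp regime, the optimal memory is therefore $(1+o(1))\min(\phi,1-\phi)\,w/(2\epsilon)$ bits.*

**Proof:** For the upper bound, use the profile
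$$\tau(l,r)=\begin{cases}\max(N,l+r)&\text{if }l\le(\phi+\gamma)N\text{ and }r\le(1-\phi+\gamma)N,\\ \infty&\text{otherwise.}\end{cases}$$
It is nondecreasing. It satisfies (7) because $(\phi+2\gamma^2)(1+\gamma^2)\le\phi+\gamma$, and likewise for $1-\phi$. On any line $l+r=t$ it is at least $N$, and it is finite only for $l$ in an interval of length at most $(\min(\phi,1-\phi)+\gamma)N$. So $I(\tau)\le\min(\phi,1-\phi)+\gamma$. The proof of Theorem 1 now applies.

For the lower bound, take $n=\lfloor\min(\phi,1-\phi)N\rfloor$. Pack the first $n$ positions with runs of length $2\lceil\epsilon N\rceil+2\le2\epsilon N(1+\beta)$. The number of runs is between $(\min(\phi,1-\phi)-8\beta)/(2\epsilon)$ and $1/(2\epsilon)$. Every run meets the hypotheses of Lemma 10. Choose the keys and apply Fano's inequality as in Theorem 3. □

This solves Problem 2. Table 1 lists some values.

| Request | Unknown $N$ | Known $N$ | Ratio |
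|---|---|---|---|
| $\phi=0.5$ | 0.347 | 0.250 | 1.39 |
| $\phi=0.9$ | 0.163 | 0.050 | 3.25 |
| $\phi=0.99$ | 0.028 | 0.005 | 5.60 |

Table 1: **Optimal memory in the sharp regime, in units of $\epsilon^{-1}\log(\epsilon U)$ bits. These are limiting values, not measurements.**

## 7 Answers Drawn from the Input

The algorithm of [MRL99] always returns an input element. A rank sketch can be given this property at a constant factor in cost [GSW24, Section 6]. We use a conversion of this kind and keep track of the constant.

**Theorem 5** *There is a single pass algorithm, not given $N$, that always returns an input element. For each fixed $\phi\in(0,1)$, with probability at least $1-\delta$ this element is an $\epsilon$-approximate $\phi$-quantile and the memory never exceeds $(4+O(\theta))\,w/\epsilon+O(\Lambda/\epsilon+\log\log N)$ bits.*

**Proof:** Use $\tau(l,r)=l+r$ and the parameters of Theorem 1, with $\alpha$ divided by $4$. Put $\xi=(1+4\gamma)\alpha$. By Lemma 6, $\hat L$ has error at most $\xi n$ at every cut.

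Keep a sorted list $Z$ of distinct keys. After an element has been fed to the tree, add its key to $Z$. Then, while some consecutive entries $y<y'<y''$ satisfy $\hat L(y'')-\hat L(y+1)\le4\xi n$, delete $y'$.

The list contains the smallest and largest keys fed to the tree. The weight strictly between consecutive entries is at most $6\xi n$: a deletion ensures this, and an insertion adds no weight to any gap.

When no deletion is possible, $\hat L$ rises by more than $4\xi n$ across every two consecutive gaps. Its total rise is at most $(1+\xi)n$, so $|Z|\le1/(2\xi)+3$. We store the low $h$ bits of each entry, and in unary the number of entries under each root. This takes $h/(2\alpha)+O(h+k)$ bits. With Lemma 9, the stated memory bound follows.

To answer, add the buffered keys to the list. For consecutive entries $y<y'$, the *mark* $(E(y+1)+E(y'))/2$ is within $4\xi n$ of both $L'(y+1)$ and $L'(y')$. Return the first entry $x$ whose following mark is at least $\phi n'$, or the last entry if there is none. The first entry has $L'(x)=0$ and the last has $L'(x+1)=n'$. So in every case
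$$L'(x)\le\phi n'+4\xi n\quad\text{and}\quad L'(x+1)\ge\phi n'-4\xi n .$$
On the event used in Lemma 8, we have $4\xi n\le4(1+5\gamma)\alpha N<(\epsilon-2\gamma\alpha)N$. Hence (8) holds and $x$ is correct. □

## 8 Conclusions

For integer keys in the sharp regime, we have determined the memory needed for single pass approximate quantiles up to a factor $1+o(1)$. It is $\kappa(\Phi)/(2\epsilon)$ keys of $\log(\epsilon U)$ bits each. For a single quantile, not knowing the input length costs a factor of $H(\phi)/\min(\phi,1-\phi)$.

The relative error in our upper bound shrinks only as the fourth root of $\epsilon+\Lambda/w$, and we make no claim about performance at practical key widths. Theorem 1 is also not sharp for quantiles so extreme that $H(\phi)=O(\theta)$. The best constant when the answer must be an input element remains open.
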